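# Sample Complexity of the Whole Solution Set for Monotone Stochastic Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to absolute constants, how many samples are needed to recover the whole solution set of the expected value formulation of a stochastic vector variational inequality with $m\ge2$ criteria. The sampled mappings are continuous, monotone and uniformly bounded on a compact convex set, the accuracy $\varepsilon$ is small and is measured by the dual gap function, and the dimension is unrestricted. At a fixed confidence level, the answer is $m\varepsilon^{-2}\log(e/(m\varepsilon^2))$ for $m\le\varepsilon^{-2}$, and $\varepsilon^{-4}\log(em\varepsilon^2)$ for larger $m$. If the sampled mappings are gradients of convex functions, the answer drops to $\sqrt m\,\varepsilon^{-2}$ and $\varepsilon^{-3}\log(em\varepsilon^2)$, respectively. In this sense, vector variational inequalities are statistically harder than convex vector optimization problems, although the two have the same rate for one criterion. A single method attains all these rates.

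**Keywords** Stochastic vector variational inequalities · Stochastic multiobjective optimization · Sample complexity · Minimax lower bounds

**Mathematics Subject Classification** 90C33, 90C15, 90C29

## 1 Introduction

Giannessi [1] introduced the vector variational inequality (VVI) as a model of equilibrium under several criteria. Its solutions form a set, whose points represent different trade-offs. Zhao et al. [2] stressed that fixing a weight vector loses solutions, and therefore treated the weight as a variable. For the stochastic VVI (SVVI), they studied an expected residual minimization model, proved exponential convergence of its sample average approximation (SAA), and bounded the distance to the solution set of the expected value (EV) formulation. Further models were developed in [3, 4]. A basic question remains: how much data does it cost to keep all the trade-offs rather than one?

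For one fixed weight, $O(\varepsilon^{-2})$ samples suffice in any dimension, whether or not the bounded monotone mapping is a gradient [5, 6]. For stochastic multiobjective optimization, Fliege and Xu [7] and Bonnel and Collonge [8] studied the convergence of SAA. Súkeník and Lampert [9] obtained bounds valid for all scalarizations at once, and Li et al. [10] obtained finite-sample bounds for Pareto stationarity. The estimates in [2, 9, 10] rest on uniform convergence over a set of decisions. For convex Lipschitz problems in $\mathbb R^n$, uniform convergence can require order $n\varepsilon^{-2}$ samples [11]. Dong et al. [12] learned whole solution paths under smoothness and strong convexity. For finite Markov decision processes with $m$ known rewards, Wang [13] showed that serving all weights costs at most a factor logarithmic in $m$, apart from logarithms of the other parameters. To our knowledge, the optimal dependence on $m$ was not known for monotone SVVI or for general convex multiobjective problems.

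In this paper, we answer the question for the EV formulation with bounded, continuous, monotone mappings on a compact convex set of arbitrary dimension. Accuracy is measured by the dual gap function, and our upper and lower bounds match in the number of criteria, the accuracy and the confidence level. At fixed confidence and for $m\le\varepsilon^{-2}$, the whole solution set costs $\sqrt m$ times as much as one solution if the sampled mappings are gradients. In general, it costs $m\log(e/(m\varepsilon^2))$ times as much. The two problems thus differ already for two criteria.

Several ideas are borrowed. Sampling the criteria according to their weights is Maurey's method [14], and chaining over the resulting approximations was used in [13]. Splitting a convex loss into an affine part and a nonnegative remainder is the key idea of Carmon et al. [15]. Our lower bounds use disjoint spherical caps, as in Feldman [11].

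## 2 EV Formulation and its Sample Complexity

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants, which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Let
$$\Lambda:=\Big\{\lambda\in\mathbb R^m_+:\sum_{j=1}^m\lambda_j=1\Big\}.$$
The random element $\xi\in\Xi$ has an unknown law $P$, and $\xi_1,\dots,\xi_N$ are independent samples. For a function $h$ of $\xi$, we write $Ph$ for its mean, $P_Nh$ for its sample average, and $P_Bh$ for its average over the samples indexed by $B$. We set $\Gamma:=P_N-P$ and often suppress the argument $\xi$.

The set $K\subset\mathbb R^n$ and the mappings $F_j:K\times\Xi\to\mathbb R^n$, $j=1,\dots,m$, are subject to the following conditions.

**(A1)** $K$ is compact and convex, contains $0$, and has diameter at most $1$. Each $F_j$ is continuous in $x$, measurable in $\xi$, and satisfies $\|F_j\|\le1$.

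**(A2)** Each $F_j(\cdot,\xi)$ is monotone on $K$.

**(A3)** Each $F_j(\cdot,\xi)$ is the gradient of a convex function $f_j(\cdot,\xi)$, normalized by $f_j(0,\xi)=0$.

Note that (A3) implies (A2). For diameter $D$ and bound $\|F_j\|\le B$, one replaces $\varepsilon$ below by $\varepsilon/(BD)$.

Put $F_\lambda:=\sum_j\lambda_jF_j$ and $f_\lambda:=\sum_j\lambda_jf_j$, and let $\bar F_j,\bar F_\lambda,\bar f_j,\bar f_\lambda$ denote the means under $P$. The EV formulation asks for $x\in K$ such that
$$\big((y-x)^T\bar F_1(x),\dots,(y-x)^T\bar F_m(x)\big)\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in K.\tag{1}$$
The dual gap function is
$$G(x,\lambda):=\max_{y\in K}\,(x-y)^T\bar F_\lambda(y).$$
By [2, Theorem 2.1] and Minty's lemma, $x$ solves (1) iff $G(x,\lambda)=0$ for some $\lambda\in\Lambda$. Under (A3), these points are the weak Pareto minima of $(\bar f_1,\dots,\bar f_m)$.

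**Definition 2.1** A set $S\subset K$ is an *$\varepsilon$-representation* of the solution set of (1) iff

(i) for every $\lambda\in\Lambda$, some $x\in S$ satisfies $G(x,\lambda)\le\varepsilon$;

(ii) for every $x\in S$, some $\lambda\in\Lambda$ satisfies $G(x,\lambda)\le\varepsilon$.

Thus, no trade-off is missed and no reported point is spurious.

Let $N_{\rm VI}(m,\varepsilon,\delta)$ be the least $N$ with the following property. For all $n,K,\Xi,F_1,\dots,F_m$ satisfying (A1) and (A2), there is a possibly randomized rule which, for every $P$, turns $N$ samples into an $\varepsilon$-representation with probability at least $1-\delta$. The rule knows $K$ and the $F_j$, and its computation is unrestricted. Define $N_{\rm OP}(m,\varepsilon,\delta)$ in the same way under (A1) and (A3).

**Theorem 2.1** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for all $m\ge2$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/4$. With $s:=\min\{m,\varepsilon^{-2}\}$ and $s':=\max\{m,\varepsilon^{-2}\}$,*
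$$N_{\rm VI}(m,\varepsilon,\delta)\asymp\frac1{\varepsilon^2}\Big(s\log\frac{es'}{s}+\log\frac1\delta\Big),\tag{2}$$
$$N_{\rm OP}(m,\varepsilon,\delta)\asymp\frac1{\varepsilon^2}\Big(\sqrt s\,\log\frac{em}{s}+\log\frac1\delta\Big).\tag{3}$$

For fixed $\delta$, the orders are as follows.

| | $2\le m\le\varepsilon^{-2}$ | $m\ge\varepsilon^{-2}$ |
|---|---|---|
| Monotone mappings | $m\,\varepsilon^{-2}\log(e/(m\varepsilon^2))$ | $\varepsilon^{-4}\log(em\varepsilon^2)$ |
| Gradients of convex functions | $\sqrt m\,\varepsilon^{-2}$ | $\varepsilon^{-3}\log(em\varepsilon^2)$ |

The upper bounds are proved in Section 3 and the lower bounds in Section 4.

## 3 Approximation Method and Upper Bounds

We first recall three tools.

**(T1)** (Zinkevich [16]) Let $\|g_t\|\le1$, $x_1=0$ and $x_{t+1}=\operatorname{Proj}_K(x_t-q^{-1/2}g_t)$. Then $q^{-1}\sum_{t=1}^qg_t^T(x_t-y)\le q^{-1/2}$ for all $y\in K$.

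**(T2)** (Pinelis [17]) An average $Z$ of $N$ martingale differences in a Euclidean space, each of norm at most $B$, satisfies $\operatorname{Prob}\{\|Z\|>r\}\le2e^{-Nr^2/(2B^2)}$. Hence, for $H\ge1$, the largest norm among at most $e^H$ such averages has mean at most $CB\sqrt{H/N}$.

**(T3)** (Talagrand's inequality [18, Chapter 12]) Let $Y=\sup_h|\Gamma h|$ over a separable class with $|h|\le B$ and $Ph^2\le\sigma^2$. Then $Y\le C(\mathbb EY+\sigma\sqrt{t/N}+Bt/N)$ with probability at least $1-e^{-t}$. Hence, for $H\ge1$ and at most $e^H$ such suprema $Y_a$,
$$\mathbb E\max_aY_a\le C\Big(\max_a\mathbb EY_a+\sigma\sqrt{H/N}+BH/N\Big).$$

We now describe the method. Let $k$ be a power of two dividing $N$, and put $\eta:=k^{-1/2}$. A uniformly random permutation $\pi$ splits the sample into blocks $B_1,\dots,B_k$ of equal size. Given $\lambda\in\Lambda$, draw $J=(j_1,\dots,j_k)$ with independent entries of law $\lambda$, independently of $\pi$. Set $x_1=0$ and
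$$x_{t+1}=\operatorname{Proj}_K\big(x_t-\eta P_{B_t}F_{j_t}(x_t)\big),\qquad \hat x(\lambda):=\mathbb E_\lambda\,\frac1k\sum_{t=1}^kx_t.\tag{4}$$
Here and below, $\mathbb E_\lambda$ averages over $\pi$ and over independent indices of law $\lambda$, *with the sample fixed*. The output is the set $\hat x(\Lambda)$.

The *type* of a sequence in $\{1,\dots,m\}^q$ is its vector of relative frequencies. The number of types is $\binom{m+q-1}{q}\le e^{H(q)}$, where
$$H(q):=\min\{m,q\}\log\frac{2e\max\{m,q\}}{\min\{m,q\}}.$$

**Lemma 3.1** *Let $X$ be a bounded measurable function of the sample, of $\pi$, and of a sequence of $q$ indices. Suppose that $\mathbb Ee^X\le1$ for every fixed permutation and sequence. Then, with probability at least $1-\delta$,*
$$\mathbb E_\lambda X\le H(q)+\log(1/\delta),\qquad\forall\lambda\in\Lambda.$$

*Proof.* Let $X_\nu$ be the uniform average of $X$ over all permutations and all sequences of type $\nu$. Jensen's inequality gives $\mathbb Ee^{X_\nu}\le1$. By Markov's inequality and a union bound, all the $X_\nu$ obey the asserted bound with probability at least $1-\delta$. Sequences of the same type are equally likely under every $\lambda$, so $\mathbb E_\lambda X$ is a convex combination of the $X_\nu$. □

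### 3.1 Monotone Mappings

**Theorem 3.1** *Under (A1) and (A2), with probability at least $1-\delta$,*
$$G(\hat x(\lambda),\lambda)\le\eta+8\sqrt{\frac{H(k)+\log(5/\delta)}N},\qquad\forall\lambda\in\Lambda.$$

*Proof.* Put $\zeta_t:=(P-P_{B_t})F_{j_t}(x_t)$ and
$$R:=\Big|\frac1k\sum_t\zeta_t^Tx_t\Big|+\Big\|\frac1k\sum_t\zeta_t\Big\|.$$
By monotonicity, the independence of $j_t$ and $x_t$, and (T1), every $y\in K$ satisfies
$$(\hat x(\lambda)-y)^T\bar F_\lambda(y)\le\mathbb E_\lambda\frac1k\sum_t(x_t-y)^T\bar F_{j_t}(x_t)\le\eta+\mathbb E_\lambda R.$$
For fixed $\pi$ and $J$, both terms of $R$ are norms of averages of $N$ martingale differences bounded by $2$. By (T2), $\operatorname{Prob}\{R>r\}\le4e^{-Nr^2/32}$, and so $\mathbb Ee^{NR^2/64}\le5$. Apply Lemma 3.1 to $X=NR^2/64-\log5$, and use $(\mathbb E_\lambda R)^2\le\mathbb E_\lambda R^2$. □

Taking the least admissible $k\ge4\varepsilon^{-2}$ gives the upper bound in (2).

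### 3.2 Gradient Mappings

In this subsection, (A1) and (A3) hold, so that $|f_j|\le1$. Define
$$v(\lambda):=\min_K\bar f_\lambda,\qquad v_N(\lambda):=\min_KP_Nf_\lambda,\qquad\Delta_\lambda(x):=\bar f_\lambda(x)-v(\lambda).$$
Convexity gives $G(x,\lambda)\le\Delta_\lambda(x)$. Let $s_k:=\min\{m,k\}$ and $L:=\sqrt{s_k}\log(em/s_k)$. We shall use
$$\sum_{q=1,2,4,\dots,k}\sqrt{H(q)/\sqrt q}\le C\sqrt L.\tag{5}$$
Indeed, the summand is $q^{1/4}\log^{1/2}(2em/q)$ for $q\le m$, and $m^{1/4}(m/q)^{1/4}\log^{1/2}(2eq/m)$ for $q>m$. It is therefore at most $C\sqrt L\,2^{-i/4}\sqrt{1+i}$ at $i$ dyadic steps from $s_k$. In particular, $H(q)\le C\sqrt q\,L$ for these $q$.

We next construct affine minorants, which are used only in the analysis. For $I=(i_1,\dots,i_q)$, set $y_1=0$ and $y_{t+1}=\operatorname{Proj}_K(y_t-q^{-1/2}\bar F_{i_t}(y_t))$. Let $\bar y_I$ be the average of $y_1,\dots,y_q$, and put
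$$\ell_I(x,\xi):=\frac1q\sum_{t=1}^q\big[f_{i_t}(y_t,\xi)+F_{i_t}(y_t,\xi)^T(x-y_t)\big],\qquad D_I:=\frac1q\sum_{t=1}^qf_{i_t}-\ell_I.$$
These objects do not depend on the sample. We have $|\ell_I|\le2$ and $0\le D_I\le2$. Moreover,
$$\ell_I(x,\xi)=z_I(\xi)^Tw_x,\qquad w_x:=(x,1),\qquad\|z_I\|\le3,\quad\|w_x\|\le\sqrt2.$$
Let $\ell_{q,\nu}$ and $z_{q,\nu}$ be the averages over the sequences of length $q$ and type $\nu$. Let $\ell^q_\lambda:=\mathbb E_\lambda\ell_I$, $z^q_\lambda:=\mathbb E_\lambda z_I$ and $D^q_\lambda:=\mathbb E_\lambda D_I=f_\lambda-\ell_\lambda^q$. We omit the superscript when $q=k$.

**Lemma 3.2** *For all $\lambda\in\Lambda$ and $x\in K$,*
$$PD^q_\lambda(x)\le\Delta_\lambda(x)+q^{-1/2},\qquad\mathbb E_\lambda\Delta_\lambda(\bar y_I)\le q^{-1/2}.$$

*Proof.* By (T1), $P\ell_I(x)\ge q^{-1}\sum_t\bar f_{i_t}(y_t)-q^{-1/2}$. Since $i_t$ is independent of $y_t$, convexity yields
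$$0\le PD_\lambda^q(x)\le\Delta_\lambda(x)-\mathbb E_\lambda\Delta_\lambda(\bar y_I)+q^{-1/2}.$$
This gives the first claim. For the second, let $x$ minimize $\bar f_\lambda$. □

A direct chaining argument for these minorants loses a term of order $N^{-1/2}$ at every scale. The next lemma removes that loss at fine scales. Like the information-theoretic chaining of [19], its proof works with the law of the maximizer.

**Lemma 3.3** *Let $Z_\lambda$, $\lambda\in A$, be $N\times d$ matrices with $\|Z_\lambda\|_F\le1$, and let $T$ be a set of pairs $(\lambda,w)\in A\times\mathbb R^d$ with $\|w\|\le1$. Let $\mathcal A_0=\{A\},\mathcal A_1,\dots$ be successively finer partitions of $A$ with $|\mathcal A_i|\le2^{2^i}$. Suppose that $\|(Z_\lambda-Z_{\lambda'})w\|\le r_i$ whenever $(\lambda,w)\in T$ and $\lambda'$ lies in the same cell of $\mathcal A_i$ as $\lambda$. Then a standard Gaussian vector $g\in\mathbb R^N$ satisfies*
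$$\mathbb E\sup_T|g^TZ_\lambda w|\le C\Big(1+\sum_{i\ge0}2^{i/2}r_i\Big).$$

*Proof.* We may assume that $T$ is finite. Let $(\lambda,w)$ be a random pair attaining the supremum, and put $y:=Z_\lambda w$. Let $A_i\in\mathcal A_i$ be the random cell containing $\lambda$, and set $M_i:=\mathbb E[ww^T\mid A_i]$.

For a positive semidefinite matrix $M$, let $\tau_p(M)$ be the sum of its eigenvalues of index greater than $p$, in decreasing order. In particular, $\tau_{1/2}$ is the trace. Each $\tau_p$ is a minimum of linear functions, hence concave. Therefore,
$$\mathbb E\tau_p(M_{i+1})\le\mathbb E\tau_p(M_i).\tag{6}$$

For each value of $A_i$, choose a subspace $U_i\subset\mathbb R^N$ of dimension $\min\{N,2^{i+1}\}$ that minimizes
$$d_i^2:=\mathbb E[\operatorname{dist}^2(y,U_i)\mid A_i].$$
For any fixed $\lambda'$ in this cell, compare $U_i$ with the leading eigenspace of $Z_{\lambda'}M_iZ_{\lambda'}^T$. Minkowski's inequality gives
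$$d_i\le r_i+\tau_{2^{i+1}}(Z_{\lambda'}M_iZ_{\lambda'}^T)^{1/2}.$$
This holds for every $\lambda'$ in the cell, so we may substitute $\lambda'=\lambda$.

Write $\mathsf s_p$ for the $p$th largest singular value, taken to be zero beyond the rank, and put
$$a_l:=2^{l/2}\mathsf s_{2^l}(Z_\lambda),\qquad b_{l,i}:=2^{l/2}\mathsf s_{2^l}(M_i^{1/2}).$$
Use $\mathsf s_{2p-1}(XY)\le\mathsf s_p(X)\mathsf s_p(Y)$ on each block of indices $2^{l+1}+1,\dots,2^{l+2}$. This gives $\tau_{2^{i+1}}(Z_\lambda M_iZ_\lambda^T)\le2\sum_{l\ge i}2^{-l}a_l^2b_{l,i}^2$, and hence
$$2^{i/2}d_i\le2^{i/2}r_i+\sqrt2\sum_{h\ge0}2^{-h/2}a_{i+h}b_{i+h,i}.\tag{7}$$
We have $\sum_la_l^2\le2\|Z_\lambda\|_F^2\le2$. Also, $b_{l,i}^2\le2[\tau_{2^{l-1}}(M_i)-\tau_{2^l}(M_i)]$. For each $h\ge0$, (6) therefore gives the telescoping estimate
$$\sum_i\mathbb Eb_{i+h,i}^2\le2\sum_i\big[\mathbb E\tau_{2^{i+h-1}}(M_i)-\mathbb E\tau_{2^{i+h}}(M_{i+1})\big]\le2.$$
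Summing (7) and applying the Cauchy–Schwarz inequality, we obtain
$$\sum_i2^{i/2}\mathbb Ed_i\le C+\sum_i2^{i/2}r_i.\tag{8}$$

Let $\Pi_i$ be the orthogonal projection onto $U_0+\dots+U_i$. It is determined by $A_i$, has rank at most $2^{i+2}$, and is eventually the identity. Thus,
$$|g^Ty|\le\|\Pi_0g\|+\sum_{i\ge0}\|\Pi_{i+1}g\|\operatorname{dist}(y,U_i).$$
Gaussian concentration and a union bound over the at most $2^{2^{i+1}}$ values of $\Pi_{i+1}$ show that $\mathbb E(\|\Pi_{i+1}g\|-C2^{i/2})_+\le2^{-i}$ for a large absolute $C$. Since $\operatorname{dist}(y,U_i)\le1$, the $i$th summand has mean at most $C2^{i/2}\mathbb Ed_i+2^{-i}$. The claim now follows from (8). □

**Lemma 3.4** *Let $T:=\{(\lambda,x)\in\Lambda\times K:\Delta_\lambda(x)\le\eta\}$. If $m\ge2$ and $N\ge kL$, then*
$$\mathbb E\sup_T|\Gamma\ell_\lambda(x)|\le C\sqrt{L/N}.$$

*Proof.* Put $W_q:=\sup_T|\Gamma\ell^q_\lambda(x)|$ for $q=1,2,4,\dots,k$.

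*Step 1: coarse scales.* By (T2), $\mathbb EW_1\le C\sqrt{H(1)/N}$. If $\nu$ is the type of $q$ draws from $\lambda$, then $\mathbb E_\lambda|f_\nu-f_\lambda|\le q^{-1/2}$ pointwise, and $\ell_{q,\nu}\le f_\nu$. By Lemma 3.2,
$$\mathbb E_\lambda P|\ell_{q,\nu}(x)-f_\lambda(x)|\le3q^{-1/2},\qquad\forall(\lambda,x)\in T.\tag{9}$$
For $2q\le k$ and types $\nu,\nu'$ of lengths $q,2q$, define
$$h_x:=\ell_{2q,\nu'}(x)-\ell_{q,\nu}(x),\qquad Y_{\nu,\nu'}:=\sup_{x\in K}\frac{|\Gamma h_x|}{1+\sqrt q\,Ph_x^2}.$$
Since $|h_x|\le4$, (9) gives $\mathbb E_\lambda Ph_x^2\le24q^{-1/2}$ on $T$. Averaging over $\nu$ and $\nu'$, we get
$$W_{2q}\le W_q+25\max_{\nu,\nu'}Y_{\nu,\nu'}.$$
The normalized functions in $Y_{\nu,\nu'}$ are bounded by $4$ and have second moments at most $q^{-1/2}$. Furthermore,
$$\mathbb EY_{\nu,\nu'}\le\sqrt2\,\mathbb E\|\Gamma(z_{2q,\nu'}-z_{q,\nu})\|\le C/\sqrt N.$$
There are at most $e^{CH(q)}$ pairs of types, so (T3) yields
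$$\mathbb E\max_{\nu,\nu'}Y_{\nu,\nu'}\le C\Big(\frac1{\sqrt N}+\sqrt{\frac{H(q)}{\sqrt q\,N}}+\frac{H(q)}N\Big).$$
The last term is at most a constant times the middle one, because $\sqrt q\,H(q)\le CqL\le CN$. By (5), $\mathbb EW_q\le C(\sqrt L+\log 2q)/\sqrt N$. If $q\le\min\{k,2m^4\}$, then $\log2q\le Cs_k^{1/4}\le C\sqrt L$. Thus,
$$\mathbb EW_q\le C\sqrt{L/N}\qquad\text{for }q\le\min\{k,2m^4\}.\tag{10}$$
This proves the lemma when $k\le2m^4$.

*Step 2: reduction to a small cell.* Suppose that $k>2m^4$, and fix a power of two $q\in[m^4,2m^4]$. Partition $\Lambda$ by a grid of half-open cubes of side $m^{-6}$. There are at most $e^{Cm\log m}$ cells, each of $\ell_1$-diameter at most $m^{-5}$. For a cell $A$, let $T_A:=T\cap(A\times K)$ and
$$Y_A:=\sup_{T_A}|\Gamma(\ell_\lambda-\ell^q_\lambda)(x)|.$$
The functions here equal $(D^q_\lambda-D_\lambda)(x)$. They are bounded by $2$, and their second moments are at most $8m^{-2}$ by Lemma 3.2. Since $N\ge m^4$, (T3) gives
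$$\mathbb EW_k\le\mathbb EW_q+C\max_A\mathbb EY_A+C/\sqrt N.$$
In view of (10), it remains to prove $\mathbb EY_A\le C/\sqrt N$.

Fix $\lambda_0\in A$. For $\lambda\in A$, the laws of $q$ draws from $\lambda$ and from $\lambda_0$ have $\ell_1$-distance at most $qm^{-5}\le2/m$. Hence, by (T2) and $H(q)\le Cm\log m$,
$$\mathbb E\sup_{T_A}|\Gamma\ell_\lambda^q(x)|\le\sqrt2\,\mathbb E\Big[\|\Gamma z^q_{\lambda_0}\|+\frac2m\max_\nu\|\Gamma z_{q,\nu}\|\Big]\le\frac C{\sqrt N}.$$
We need the same bound for $\ell_\lambda$.

*Step 3: fine scales.* Let $Z_\lambda$ be the matrix with rows $z_\lambda(\xi_i)^T/\sqrt N$, so that $\|Z_\lambda\|_F\le3$. Gaussian symmetrization gives
$$\mathbb E\sup_{T_A}|\Gamma\ell_\lambda(x)|\le\frac C{\sqrt N}\,\mathbb E\sup_{T_A}|g^TZ_\lambda w_x|.\tag{11}$$
Put $\omega:=\max_{\nu,\nu'}\|\Gamma(z_{k,\nu}z_{k,\nu'}^T)\|_F$. By (T2), $\mathbb E\omega\le C\sqrt{(m\log k)/k}$.

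Let $(\lambda,x)\in T_A$ and $\|\lambda-\lambda'\|_1\le\rho$. Then $|f_\lambda-f_{\lambda'}|\le\rho$ and $\Delta_{\lambda'}(x)\le\eta+2\rho$. Lemma 3.2 gives $P|(\ell_\lambda-\ell_{\lambda'})(x)|\le4\eta+3\rho$. Since $z_\lambda$ and $z_{\lambda'}$ are convex combinations of the $z_{k,\nu}$, it follows that
$$\|(Z_\lambda-Z_{\lambda'})w_x\|^2=P_N(\ell_\lambda-\ell_{\lambda'})^2(x)\le C(\rho+\eta+\omega).$$
Comparing the laws of $k$ draws also gives $\|(Z_\lambda-Z_{\lambda'})w_x\|\le Ck\rho$.

Let $\mathcal A_i$ be the partition of $A$ by subcubes of side $m^{-6}2^{-\lfloor2^i/m\rfloor}$. It has at most $2^{2^i}$ cells, of $\ell_1$-diameter at most $\rho_i:=m^{-5}2^{-\lfloor2^i/m\rfloor}$. Conditionally on the sample, and after rescaling by absolute constants, Lemma 3.3 applies with
$$r_i=C\sqrt{\rho_i}+C\min\{\sqrt{\eta+\omega},\,k\rho_i\}.$$
We have $\sum_i2^{i/2}\sqrt{\rho_i}\le C$. Moreover, $k\rho_i\le2m^{-5}2^{-2^i/(2m)}$ once $2^i>2m\log_2k$. Splitting the sum at this point gives
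$$\sum_i2^{i/2}r_i\le C+C\sqrt{(\eta+\omega)\,m\log k}.$$
The mean of the right-hand side is at most $C+C(m\log k)^{3/4}k^{-1/4}\le C$, because $m\le k^{1/4}$. Together with (11), this finishes the proof. □

**Theorem 3.2** *Suppose that (A1) and (A3) hold, $m\ge2$, and $N\ge C_0k(L+\log(1/\delta))$ for a sufficiently large absolute constant $C_0$. Then, with probability at least $1-\delta$,*
$$G(\hat x(\lambda),\lambda)\le\Delta_\lambda(\hat x(\lambda))\le27\eta\quad\text{and}\quad|v_N(\lambda)-v(\lambda)|\le7\eta,\qquad\forall\lambda\in\Lambda.$$

*Proof.* We first define three events, each of probability at least $1-\delta/3$.

Changing one sample changes $W_k$ by at most $4/N$. By Lemma 3.4 and the bounded differences inequality [18], we may take $W_k\le\eta/16$ as the first event. It implies
$$|\Gamma\ell_\lambda(x)|\le(\eta+\Delta_\lambda(x))/8,\qquad\forall(\lambda,x)\in\Lambda\times K.\tag{12}$$
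To see this when $\Delta_\lambda(x)>\eta$, let $x^*$ minimize $\bar f_\lambda$, and put $t=\eta/\Delta_\lambda(x)$. Both $(\lambda,x^*)$ and $(\lambda,x^*+t(x-x^*))$ belong to $T$. As $\Gamma\ell_\lambda$ is affine, $|\Gamma\ell_\lambda(x)|\le2W_k/t$.

For a random variable $D\in[0,2]$, convexity of the exponential gives
$$\mathbb Ee^{(\mathbb ED-2D)/4}\le1,\qquad\mathbb Ee^{(D-2\mathbb ED)/2}\le1.$$
Let $I$ and $J$ be independent sequences of length $k$, with $J$ as in (4). Conditioning successively on the blocks shows that Lemma 3.1, with $q=2k$, applies to
$$\frac N{4k}\sum_t\big[PD_I(x_t)-2P_{B_t}D_I(x_t)\big]\quad\text{and to}\quad\frac N2\big[P_ND_I(\bar y_J)-2PD_I(\bar y_J)\big].$$
Since $H(2k)\le C\sqrt k\,L$, we have $4(H(2k)+\log(3/\delta))\le N\eta$. Put $V_\lambda:=\mathbb E_\lambda k^{-1}\sum_tP_{B_t}D_\lambda(x_t)$. Using the convexity of $D_\lambda$ in $x$ and Lemma 3.2, the two resulting events give, for all $\lambda$,
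$$PD_\lambda(\hat x(\lambda))\le2V_\lambda+\eta,\qquad\mathbb E_\lambda P_ND_\lambda(\bar y_J)\le5\eta.\tag{13}$$

Now fix a sample satisfying (12) and (13), and fix $\lambda$. Since $P\ell_\lambda\le\bar f_\lambda$, Lemma 3.2 yields
$$v_N(\lambda)\le\mathbb E_\lambda P_N(\ell_\lambda+D_\lambda)(\bar y_J)\le v(\lambda)+\eta+\eta/4+5\eta\le v(\lambda)+7\eta.\tag{14}$$
Apply (T1) to (4), with $y$ a minimizer of $P_Nf_\lambda$. By convexity, and because $j_t$ is independent of $(\pi,x_t)$,
$$\mathbb E_\lambda\frac1k\sum_tP_{B_t}f_\lambda(x_t)\le v_N(\lambda)+\eta.\tag{15}$$

Here we use the averaging over permutations. Let $R_t:=B_t\cup\dots\cup B_k$. Given $J$ and the earlier blocks, $x_t$ is fixed and $P_{B_t}z_\lambda$ has mean $P_{R_t}z_\lambda$. The set $R_t$ is a uniformly random subset of size $(k-t+1)N/k$, so $\mathbb E_\lambda\|P_{R_t}z_\lambda-P_Nz_\lambda\|^2\le9/|R_t|$. Since $\ell_\lambda$ is affine,
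$$\Big|\mathbb E_\lambda\frac1k\sum_tP_{B_t}\ell_\lambda(x_t)-P_N\ell_\lambda(\hat x(\lambda))\Big|\le\frac1k\sum_t\frac{3\sqrt2}{\sqrt{|R_t|}}\le\frac{6\sqrt2}{\sqrt N}\le\eta.$$
Thus, (15) implies $P_N\ell_\lambda(\hat x(\lambda))+V_\lambda\le v_N(\lambda)+2\eta$.

Write $\Delta:=\Delta_\lambda(\hat x(\lambda))$ and $d:=PD_\lambda(\hat x(\lambda))$. By (12) and (13), the last inequality gives
$$v(\lambda)+\Delta-d-\frac{\eta+\Delta}8+\frac{d-\eta}2\le v_N(\lambda)+2\eta.$$
Lemma 3.2 gives $d\le\Delta+\eta$, and hence
$$0\le\tfrac38\Delta\le v_N(\lambda)-v(\lambda)+\tfrac{25}8\eta.$$
Both claims follow from this and (14). □

Taking the least admissible $k\ge(27/\varepsilon)^2$ gives the upper bound in (3).

**Remark 3.1** With $f=(f_1,\dots,f_m)$, the quantity $\max_\lambda|v_N(\lambda)-v(\lambda)|$ is the Hausdorff distance, in the maximum norm, between the upper images $(P_Nf)(K)+\mathbb R^m_+$ and $(Pf)(K)+\mathbb R^m_+$. Theorem 3.2 thus also gives a dimension-free rate for ordinary SAA in the objective space, under the normalization in (A3).

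**Remark 3.2** For a given $\lambda$, the average of $R$ independent runs of (4) approximates $\hat x(\lambda)$ with root mean square error at most $R^{-1/2}$. These runs reuse the same sample, and $G(\cdot,\lambda)$ is $1$-Lipschitz.

## 4 Lower Bounds

Both constructions hide many independent signs in different parts of the solution set. Their diameters and mappings are bounded by absolute constants. Rescaling them to satisfy (A1) changes $\varepsilon$ only by an absolute factor, which does not affect the orders in (2) and (3).

Let $M\ge2$, $0<2\beta\le p\le1$ and $\Xi=\{-1,0,1\}^M$. For $\sigma\in\{-1,1\}^M$, let $P_\sigma$ be the law under which the coordinates $\xi^a$ are independent and
$$P_\sigma\{\xi^a=\pm1\}=(p\pm\beta\sigma^a)/2.$$
Thus, $|\xi^a|$ has mean $p$ and $\xi^a$ has mean $\beta\sigma^a$.

**Lemma 4.1** *Suppose that no set is an $\varepsilon$-representation under two different laws $P_\sigma$, and let $\delta\le1/4$. Then any rule that succeeds with probability at least $1-\delta$ under every $P_\sigma$ uses $N\ge cp\beta^{-2}\log(M/\delta)$ samples.*

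*Proof.* Such a rule identifies $\sigma$ with probability at least $1-\delta$. The Kullback–Leibler divergence between the two laws of one coordinate is $\beta\log\frac{p+\beta}{p-\beta}\le4\beta^2/p$. By the Bretagnolle–Huber inequality [20, Chapter 2], the Bayes error for one uniformly distributed sign is $\alpha\ge\frac14e^{-4N\beta^2/p}$. Under the uniform prior on $\sigma$, the posterior is a product measure, so the best probability of identifying all signs is $(1-\alpha)^M$. Hence $M\alpha\le-\log(1-\delta)\le4\delta/3$. This gives $4N\beta^2/p\ge\log(3M/(16\delta))$, and the claim follows since $M/\delta\ge8$. □

An *$(r,\theta)$-packing* is a family of $M\ge2$ unit vectors $u^a\in\mathbb R^m_+$, each with at most $r$ nonzero entries, at mutual distances at least $\theta$. Its associated weights are
$$\lambda^a:=\rho_au^a\in\Lambda,\qquad\rho_a:=1/\|u^a\|_1\ge r^{-1/2}.$$
Let $\mathbb B^m$ be the unit ball of $\mathbb R^m$ and $e_1,\dots,e_m$ the coordinate vectors. For $u\in\mathbb B^m$, put $t_a(u):=1-u^Tu^a$, and note that $\|u-u^a\|^2\le2t_a(u)$.

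**Lemma 4.2** *Let $m\ge2$.*

*(i) For each integer $1\le r\le m$, there is an $(r,1)$-packing with $\log M\ge cr\log(em/r)$.*

*(ii) For $0<\theta\le1/16$, there is an $(m,\theta)$-packing with $\log M\ge\frac m4\log(1/\theta)$.*

*Proof.* (i) By [21, Lemma 10.12], for $r<m$ there are at least $(m/4r)^{r/2}$ subsets of $\{1,\dots,m\}$ of size $r$ whose pairwise intersections have fewer than $r/2$ elements. Their normalized indicator vectors prove the claim for $r\le m/8$. For $r>m/8$, use the packing for $\lfloor m/8\rfloor$ if $m\ge8$, and the coordinate vectors otherwise.

(ii) Take a maximal $\theta$-separated set of nonnegative unit vectors. Its coordinate reflections form a $\theta$-net of the sphere, which projects onto a $\theta$-net of $\mathbb B^{m-1}$. Comparing volumes gives $2^mM\ge\theta^{-(m-1)}$, and the claim follows. □

### 4.1 Gradient Mappings

**Theorem 4.1** *In the parameter range of Theorem 2.1, the lower bound in (3) holds already for $n=m+1$ and for smooth convex functions whose gradients have an absolute Lipschitz constant.*

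*Proof.* Take an $(r,1)$-packing from Lemma 4.2(i), where $\varepsilon\le1/(1600\sqrt r)$. Set $p=1/(400\sqrt r)$ and $\beta=2\varepsilon$. Fix a smooth convex function $\varphi$ that vanishes on $(-\infty,0]$ and has derivative $1$ on $[1,\infty)$. On $K=\mathbb B^m\times[-1,1]$, define
$$f_j(u,z,\xi):=-e_j^Tu+\sum_{a=1}^M|\xi^a|\,\varphi\big(4-40t_a(u)-\xi^az\big).$$
These functions are convex. The $a$th summand vanishes unless $t_a(u)<1/8$, which implies $\|u-u^a\|<1/2$. Thus, for each $u$, at most one index $a$ can contribute. The gradients and Hessians are therefore bounded by an absolute constant, and the mean of the sum lies in $[0,5p]$.

Suppose that $x=(u,z)$ satisfies $G(x,\lambda^a)\le\varepsilon$. Put $x'=(u^a,z)$ and $y=(x+x')/2$. By convexity,
$$\varepsilon\ge(x-y)^T\bar F_{\lambda^a}(y)=(y-x')^T\bar F_{\lambda^a}(y)\ge\bar f_{\lambda^a}(y)-\bar f_{\lambda^a}(x')\ge\tfrac12\rho_at_a(u)-5p.$$
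Hence $t_a(u)\le\sqrt r(10p+2\varepsilon)\le1/20$. So every $\varepsilon$-representation contains, for each $a$, a point with $t_a(u)\le1/20$.

Now let $(u,z)$ be any point of an $\varepsilon$-representation with $t_a(u)\le1/20$. On $\{u\}\times[-1,1]$, the argument of the $a$th summand is at least $1$. The partial derivative of every $\bar f_j$ in the last variable is then $-\beta\sigma^a$. Testing with $y=(u,\sigma^a)$ shows that
$$G((u,z),\lambda)\ge2\varepsilon(1-\sigma^az),\qquad\forall\lambda\in\Lambda.$$
By Definition 2.1(ii), $\sigma^az\ge1/2$.

Consequently, an $\varepsilon$-representation determines $\sigma$. Lemma 4.1 gives
$$N\ge\frac c{\sqrt r\,\varepsilon^2}\Big(r\log\frac{em}r+\log\frac1\delta\Big).$$
Use this once with $r=\lfloor\min\{m,(1600\varepsilon)^{-2}\}\rfloor$ and once with $r=1$, and average the two bounds. □

### 4.2 Monotone Mappings

In the preceding proof, the noise had to be rare, because a frequent convex perturbation would push the solutions out of the cap. A skew-symmetric perturbation has no such effect.

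**Theorem 4.2** *In the parameter range of Theorem 2.1, the lower bound in (2) holds for smooth monotone mappings in a dimension polynomial in $m$ and $1/\varepsilon$. If the dimension is unrestricted, these mappings can also be chosen with an absolute Lipschitz constant.*

*Proof.* Take an $(r,\theta)$-packing with $\theta\le1$ and
$$\varepsilon\sqrt r\le c_0\theta^2,\tag{16}$$
where $c_0\le1/64$ is a small absolute constant. Set
$$p=1,\qquad\beta=3\varepsilon,\qquad\kappa=\frac1{4\sqrt r},\qquad\gamma=\frac{\kappa\theta^2}{16}.$$

*Step 1: the random part.* Choose unit vectors $\omega^1,\dots,\omega^M\in\mathbb R^d$ whose mutual inner products have absolute value at most $\gamma$. Random sign vectors and Hoeffding's inequality show that this is possible with $d\le C\gamma^{-2}\log M$. In $\mathbb R^{2d}$, put
$$v^a:=(\omega^a,0),\quad w^a:=(0,\omega^a),\quad E_a:=\operatorname{span}\{v^a,w^a\},\quad S_a:=w^a(v^a)^T-v^a(w^a)^T.$$
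The matrix $S_a$ is skew-symmetric and has norm $1$ and range $E_a$. Let $K=\mathbb B^m\times\mathbb B^{2d}$, and consider the disjoint compact sets
$$Q_a:=\{(u,z)\in K:\|u-u^a\|\le\theta/4,\ z\in E_a\}.$$
For each $\xi$, define $R(u,z,\xi):=(\kappa u,\xi^aS_az)$ near $Q_a$. Each of these affine pieces is monotone. For $x=(u,z)\in Q_a$ and $x'=(u',z')\in Q_b$ with $a\ne b$,
$$(x-x')^T\big(R(x,\xi)-R(x',\xi)\big)=\kappa\|u-u'\|^2-\xi^az'^TS_az-\xi^bz^TS_bz'\ge\frac{\kappa\theta^2}4-2\gamma>0.$$
Thus $R(\cdot,\xi)$ is monotone and has norm at most $2$ on a neighborhood of $\bigcup_aQ_a$.

The Debrunner–Flor theorem [22], combined with Zorn's lemma, extends any monotone mapping from a subset of a Euclidean space into a compact convex set to the whole space, preserving monotonicity and the target set. Apply it to $R(\cdot,\xi)$. The extension is measurable, since monotone mappings are continuous almost everywhere. Convolve it with a smooth even probability density of sufficiently small support. This preserves monotonicity and the bound $2$. It also preserves the values on each $Q_a$, near which the mapping is affine. We denote the result again by $R$.

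Alternatively, take $d=M$, choose the $\omega^a$ orthonormal, and put $R(u,z,\xi):=(\kappa u,\sum_a\xi^aS_az)$. This mapping has the same values on the $Q_a$, is monotone, and is $1$-Lipschitz.

*Step 2: the mappings.* Let $\chi$ be a smooth radial function, with a fixed profile, that equals $1$ for $\|u\|\le1/4$ and $0$ for $\|u\|\ge1/2$. Define
$$\Phi(u,z):=\frac\kappa2\|u\|^2+\beta\sum_a\chi\Big(\frac{u-u^a}\theta\Big)z^Tv^a.$$
The supports of the summands have disjoint interiors, so the Hessian of the second term in $u$ has norm at most $C\beta/\theta^2$ on $K$. If $c_0$ in (16) is small enough, $\Phi$ is convex in $u$. It is also affine in $z$. Hence
$$F_j(x,\xi):=\big(\nabla_u\Phi(x)-e_j,\,-\nabla_z\Phi(x)\big)+R(x,\xi)$$
is smooth, monotone and bounded by an absolute constant on $K$. With the second choice of $R$, it also has an absolute Lipschitz constant. Under $P_\sigma$,
$$\bar F_\lambda(u,z)=\big(2\kappa u-\lambda,\ \beta(\sigma^aS_az-v^a)\big),\qquad\forall(u,z)\in Q_a.\tag{17}$$

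*Step 3: recovering the signs.* Suppose that $x=(u,z)$ satisfies $G(x,\lambda^a)\le\varepsilon$. Test with $y=(u^a,\operatorname{Proj}_{E_a}z)\in Q_a$. The second component of (17) lies in $E_a$ and contributes nothing. Since $\rho_a\ge4\kappa$,
$$\varepsilon\ge(\rho_a-2\kappa)t_a(u)\ge\kappa\|u-u^a\|^2.$$
By (16), $\|u-u^a\|\le\theta/4$. Every $\varepsilon$-representation therefore contains such a point for each $a$.

Now let $x=(u,z)$ be any point of an $\varepsilon$-representation with $\|u-u^a\|\le\theta/4$. Testing with $y=(u,(v^a-\sigma^aw^a)/\sqrt2)\in Q_a$ gives, for every $\lambda$,
$$G(x,\lambda)\ge\beta\Big[\frac1{\sqrt2}-\Big(1-\frac1{\sqrt2}\Big)z^Tv^a+\frac{\sigma^az^Tw^a}{\sqrt2}\Big].$$
If $\sigma^az^Tw^a\ge0$, the right-hand side is at least $3(\sqrt2-1)\varepsilon>\varepsilon$, contradicting Definition 2.1(ii). Thus $\sigma^az^Tw^a<0$, and the representation determines $\sigma$. By Lemma 4.1,
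$$N\ge c\varepsilon^{-2}\log(M/\delta).$$

*Step 4: choosing the packing.* If $\varepsilon\sqrt m>c_0/256$, take $\theta=1$ and $r=\lfloor\min\{m,c_0^2\varepsilon^{-2}\}\rfloor$. Then $r\asymp s$ and $s'\asymp m$, and Lemma 4.2(i) gives $\log M\ge cs\log(es'/s)$.

Otherwise, take $r=m$ and $\theta=(\varepsilon\sqrt m/c_0)^{1/2}\le1/16$. Then $s=m$ and $s'/s=c_0^{-2}\theta^{-4}$, and Lemma 4.2(ii) gives the same bound.

Finally, $\log M\le m\log(3/\theta)$ by a volume comparison, and $\gamma^{-1}\le C/\varepsilon$ by (16). With the first choice of $R$, the dimension $m+2d$ is therefore polynomial in $m$ and $1/\varepsilon$. □

Theorems 3.1, 3.2, 4.1 and 4.2 together prove Theorem 2.1.

**Remark 4.1** Let $\varepsilon\le c/\sqrt m$ and $\delta=1/4$. The choice $r=m$, $\theta=1$ shows that order $m\varepsilon^{-2}$ samples are necessary for monotone mappings already in dimension $O(m^2)$. For gradient mappings, order $\sqrt m\,\varepsilon^{-2}$ samples suffice in every dimension.

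**Remark 4.2** Since $G\le\Delta$ and Theorem 3.2 bounds $\Delta$, formula (3) remains valid if Definition 2.1 uses the objective excess $\Delta_\lambda(x)$ in place of $G(x,\lambda)$. If each $\bar F_j$ is $\alpha/2$-Lipschitz, then
$$\max_{y\in K}\Big\{(x-y)^T\bar F_\lambda(x)-\frac\alpha2\|x-y\|^2\Big\}\le G(x,\lambda).$$
In that case our upper bounds also apply to the Euclidean regularized gap function of [2], formed with the mean mappings. We do not claim the lower bounds for that measure.

## 5 Conclusions

We have determined the dimension-free sample complexity of representing all solutions of the EV formulation of a bounded, continuous, monotone SVVI on a compact convex set, with accuracy measured by the dual gap function. For $m\le\varepsilon^{-2}$, the cost of keeping all trade-offs grows like $\sqrt m$ when the sampled mappings are gradients, and at least linearly in $m$ in the worst monotone case. The symmetrized projection method (4) is optimal for both classes. The sharp rates in a fixed small dimension, and for unbounded mappings under moment conditions, remain open.
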